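# Regression on hypoelliptic particle systems: comparison with independent samples and applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the dependent particles used to simulate a McKean–Vlasov SDE can replace an independent sample in regression. We assume smooth coefficients with bounded derivatives, an initial law with all moments, and a nondegeneracy condition of Hörmander type on the limit equation. The interaction may have any strength, may enter the diffusion coefficient, and may act in directions that carry no noise. We prove that any fixed fraction $\alpha<1$ of the particles, observed at finitely many fixed dates, is mutually contiguous to an i.i.d. sample, and we identify the limiting likelihood ratio. Every algorithm run on these particles therefore has the same rate of convergence in probability as on independent data. Contiguity can fail for $\alpha=1$. Nevertheless, truncated least squares on all $N$ particles, with a bounded response and $K$ arbitrary basis functions, has squared stochastic error $O(K\log N/N)$. We apply the results to optimal stopping and to confidence intervals.

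## 1 Introduction

The coefficients of a McKean–Vlasov SDE depend on the law of its solution. Since this law is unknown, independent trajectories cannot be simulated directly. Fix $T>0$ and a $d'$-dimensional Brownian motion $W$, and consider the equation in $\mathbb R^d$

$$dX_t=a(X_t,\mu_t)\,dt+b(X_t,\mu_t)\,dW_t,\qquad \mu_t=\operatorname{Law}(X_t),\quad X_0=\xi\sim\mu_0. \tag{1}$$

Here $a(x,\nu)=\int a(x,y)\nu(dy)$, and likewise for $b$. In practice one simulates the particle system

$$dX^{i,N}_t=\frac1N\sum_{j=1}^N a(X^{i,N}_t,X^{j,N}_t)\,dt+\frac1N\sum_{j=1}^N b(X^{i,N}_t,X^{j,N}_t)\,dW^i_t,\qquad X_0^{i,N}=\xi^i, \tag{2}$$

where the $(\xi^i,W^i)$ are independent copies of $(\xi,W)$.

Belomestny and Schoenmakers [3, 4] proposed to compute

$$w(x)=\mathsf E[f(X_T)\mid X_t=x] \tag{3}$$

by regression on these particles. They couple each particle to an independent copy of (1) at distance $O(N^{-1/2})$ and perturb the normal equations. This requires a Lipschitz $f$, Lipschitz basis functions and a well-conditioned Gram matrix. The error bound in [3] contains the extra term $N^{-1}\sum_{l\le K}L_l^2$, where the $L_l$ are the Lipschitz constants of the basis.

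The question behind that analysis is whether the dependence between the particles costs anything at all. We answer it for all algorithms at once, by comparing the joint law of $k\le\alpha N$ particles at finitely many dates with the product law. Under smoothness and a Hörmander-type condition, and for every $\alpha<1$, we prove the following.

- An event that is rare for one of the two laws is rare for the other, with a power bound (Theorem 2).
- The only asymptotic difference between the two laws is the covariance of their Gaussian fluctuations (Theorem 3).

We then deduce the classical distribution-free bound for least squares on all $N$ particles (Theorem 4).

Such comparisons are known when Girsanov's theorem applies, that is, when the diffusion coefficient is free of interaction and the interacting drift lies in its range. Limits of likelihood ratios in that setting go back to Sznitman [22] and Shiga and Tanaka [21]. Della Maestra and Hoffmann [8] use a change of measure to carry Bernstein's inequality over to particles. See also [19] for contiguity, [18] for sharp entropy bounds and [16] for kinetic systems.

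For interacting diffusion coefficients, Chaudru de Raynal and Frikha [6] estimate the one-particle density under uniform ellipticity. Grass, Guillin and Poquet [13] bound the relative entropy at a single date by $Ck^2/N^2$, on the torus, under uniform ellipticity and a smallness condition. Limits of the total variation distance for $k/N\to\alpha$ are known for spheres [9] and for the Curie–Weiss model [17].

Two obstacles arise in our setting (Proposition 6). The relative entropy of even one particle can be infinite. Moreover, the law of the whole system can be singular with respect to the product law although (1) satisfies Hörmander's condition. Our main observation is that leaving a positive fraction of the particles unobserved removes the second obstacle. The normalized Malliavin matrix of the other particles is then bounded below uniformly in $N$, with overwhelming probability.

The proof combines this observation with three ideas from elsewhere: Malliavin weights for parameter derivatives [12], expansions in the mass of a particle in the spirit of [5, 10], and the principle that an exponentially integrable divergence yields quasi-invariance [7].

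**Remark 1.** We ask more of the dynamics than [3] does, and in return need no regularity of the response or the algorithm. As in [3], time discretization is not considered. The observation dates are fixed, and constants may depend on them.

## 2 Regression and likelihood ratios on particle systems

Fix dates $0<t_1<\dots<t_n\le T$. Let $\rho$ be the law of $Z=(X_{t_1},\dots,X_{t_n})$, and put $Z^{i,N}=(X^{i,N}_{t_1},\dots,X^{i,N}_{t_n})$. We compare

$$P_{k,N}=\operatorname{Law}(Z^{1,N},\dots,Z^{k,N})\qquad\text{and}\qquad Q_k=\rho^{\otimes k}$$

under the following assumptions.

**(A1)** The kernels $a,b$ are smooth, their derivatives of every order $\ge1$ are bounded, and $\mu_0$ has moments of all orders.

**(A2)** The Malliavin covariance matrix $\Gamma$ of $Z$ with respect to $W$ satisfies $\mathsf E(\det\Gamma)^{-p}<\infty$ for all $p\geq 1$.

Assumption (A2) concerns only the limit equation. To give a criterion for it, let $V_1(t,x),\dots,V_{d'}(t,x)$ be the columns of $b(x,\mu_t)$, and let $V_0$ be the Stratonovich drift of (1). Put $\mathcal V_0=\{V_1,\dots,V_{d'}\}$ and

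$$\mathcal V_{r+1}=\mathcal V_r\cup\{[V_l,V],\ \partial_tV+[V_0,V]:\ V\in\mathcal V_r,\ 1\le l\le d'\}.$$

By Lemma 16, (A1) and the following Hörmander condition imply (A2) for every choice of dates.

**(H)** For some $r,q\ge0$ and $c>0$, we have $\sum_{V\in\mathcal V_r}\langle V(t,x),z\rangle^2\ge c(1+|x|)^{-q}|z|^2$ for all $t\le T$ and $x,z\in\mathbb R^d$.

Uniform ellipticity is the case $r=q=0$. The initial law may be a point mass.

**Theorem 2.** *Assume (A1) and (A2), and let $\alpha\in(0,1)$. There are $\gamma\in(0,1]$ and constants $C_p$ such that, for all $p\ge1$, all $k\le\alpha N$ and all Borel sets $B\subset(\mathbb R^{nd})^k$,*

$$P_{k,N}(B)\le 8\,Q_k(B)^\gamma+C_pN^{-p},\qquad Q_k(B)\le 8\,P_{k,N}(B)^\gamma+C_pN^{-p}. \tag{4}$$

*In particular, the two sequences of laws are mutually contiguous as $N\to\infty$.*

The next theorem describes the dependence that remains. Write $\|\nu\|_{TV}=\sup_B|\nu(B)|$. For $h$ in the space $L^2_0(\rho)$ of centred square integrable functions, put $\eta_k(h)=k^{-1/2}\sum_{i\le k}h(z_i)$.

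**Theorem 3.** *Assume (A1) and (A2). There is a self-adjoint Hilbert–Schmidt operator $\mathcal C\ge-I$ on $L_0^2(\rho)$, with orthonormal eigenbasis $(e_l)$ and eigenvalues $(c_l)$, for which the following holds. Let $k/N\to\alpha\in(0,1)$ and set*

$$\Lambda_r(\eta_k)=\prod_{l=1}^r(1+\alpha c_l)^{-1/2}\exp\Big(\frac{\alpha c_l}{2(1+\alpha c_l)}\,\eta_k(e_l)^2\Big).$$

*Then*

$$\lim_{r\to\infty}\limsup_{N\to\infty}\big\|P_{k,N}-(\Lambda_r(\eta_k)\wedge r)\,Q_k\big\|_{TV}=0. \tag{5}$$

*Consequently,*

$$\|P_{k,N}-Q_k\|_{TV}\to\Big\|\bigotimes_l\mathcal N(0,1+\alpha c_l)-\bigotimes_l\mathcal N(0,1)\Big\|_{TV}, \tag{6}$$

*and under $P_{k,N}$, for every $h\in L^2_0(\rho)$,*

$$\eta_k(h)\Rightarrow\mathcal N\big(0,\|h\|^2+\alpha\langle\mathcal Ch,h\rangle\big). \tag{7}$$

We now return to (3), with $0<t<T$. Let $\mathcal H_K$ be any $K$-dimensional linear space of real Borel functions on $\mathbb R^d$. Let $\widetilde w_N$ be a measurable choice of

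$$\widetilde w_N\in\arg\min_{h\in\mathcal H_K}\frac1N\sum_{i=1}^N\big(f(X_T^{i,N})-h(X_t^{i,N})\big)^2, \tag{8}$$

and write $T_Mh=(-M)\vee(h\wedge M)$. This estimate uses all the particles.

**Theorem 4.** *Assume (A1), and (A2) for the dates $t,T$. Let $f$ be Borel with $|f|\le M$. Then for $N\ge2$ and $K\ge1$,*

$$\mathsf E\|T_M\widetilde w_N-w\|^2_{L^2(\mu_t)}\le CM^2\,\frac{K\log N}{N}+11\inf_{h\in\mathcal H_K}\|h-w\|^2_{L^2(\mu_t)}, \tag{9}$$

*where $C$ depends only on $a,b,\mu_0,t,T$.*

Up to constants, this is the bound for independent data [14, Theorem 11.3]. Theorems 2–4 are proved in Section 5, using the perturbation analysis of Section 4.

### 2.1 Error bounds for piecewise polynomials

Let $s\ge1$ be an integer and let $\epsilon>0$. Partition $[-R,R]^d$, with $R=N^{\epsilon/(2d)}$, into equal cubes of side of order $N^{-1/(2s+d)}$. Let $\mathcal H_K$ consist of the functions that are polynomials of degree less than $s$ on each cube and vanish elsewhere. These functions are discontinuous, which Theorem 4 permits.

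**Corollary 5.** *Under the assumptions of Theorem 4, suppose that $w$ has Lipschitz derivatives of order $s-1$. Then*

$$\mathsf E\|T_M\widetilde w_N-w\|^2_{L^2(\mu_t)}=O\big(N^{-\frac{2s}{2s+d}+\epsilon}\big).$$

*Proof.* We have $K=O(N^{\epsilon/2+d/(2s+d)})$. By Taylor's formula, the infimum in (9) is at most $CN^{-2s/(2s+d)}+M^2\mathsf P(|X_t|>R)$. The last term decays faster than any power of $N$. ∎

### 2.2 Sharpness

**Proposition 6.** *Let $X=(X',X'')\in\mathbb R^2$, with $X_0=0$ and $dX'=dW$. Each of the following systems satisfies (A1).*

*(a) If $dX''=(X'-\mathsf EX')dt$, then (H) holds. However, $P_{N,N}\perp Q_N$, and $\|P_{k,N}-Q_k\|_{TV}\to1$ whenever $k/N\to1$. Moreover, (4) forces $\gamma\le1-\alpha$.*

*(b) If $dX''=(\sin X'+\mathsf EX')dt$, then (H) holds, but $P_{1,N}$ is not absolutely continuous with respect to $\rho$ for any $N$. Thus the additive term in (4) is needed.*

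*(c) If $dX''=\mathsf EX'\,dt$, then $P_{1,N}\perp\rho$ and (9) fails. Thus (A2) cannot be dropped.*

*Proof.* Let $\overline W$ be the average of $W^1,\dots,W^N$.

(a) The fields $V_1$ and $[V_0,V_1]$ are constant and span $\mathbb R^2$. The second coordinate of particle $i$ is $\int_0^t(W^i_s-\overline W_s)ds$. Let $h$ be the second coordinate at time $t_1$, normalized in $L^2(\rho)$. Then $\eta_k(h)$ has law $\mathcal N(0,1)$ under $Q_k$ and $\mathcal N(0,1-k/N)$ under $P_{k,N}$. This gives the first two claims. For the last, apply (4) to $\{|\eta_k(h)|>x\}$ with $k=\lfloor\alpha N\rfloor$, and let $N\to\infty$ and then $x\to\infty$.

(b) Up to sign, the brackets include $(0,\cos x')$ and $(0,\sin x')$, so (H) holds. In the limit equation $|X''_t|\le t$. The second coordinate of a particle is at least $\int_0^t\overline W_sds-t$, which exceeds $t$ with positive probability.

(c) In the limit equation $X''\equiv0$, whereas $\int_0^t\overline W_sds\ne0$ almost surely. Take $f=1_{\{x''=0\}}$ and let $\mathcal H_1$ be the constants. Then $w=1$ and $\widetilde w_N=0$. ∎

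## 3 Applications

### 3.1 Optimal stopping

The error of an algorithm is a function of its input, so Theorem 2 applies to it directly.

**Corollary 7.** *Assume (A1) and (A2). Let $N\to\infty$ with $k\le\alpha N$ and $\alpha<1$. Let $\ell_k:(\mathbb R^{nd})^k\to[0,M]$ be Borel, and let $r_k>0$. Then $\ell_k=O_P(r_k)$ under $P_{k,N}$ if and only if $\ell_k=O_P(r_k)$ under $Q_k$. Moreover,*

$$\int\ell_k\,dP_{k,N}\le16\,\|\ell_k\|_{L^{2/\gamma}(Q_k)}+C_pMN^{-p}.$$

*Proof.* For the first claim apply (4) to $\{\ell_k>xr_k\}$. For the second, Markov's inequality gives $Q_k(\ell_k>x)^\gamma\le1\wedge(\|\ell_k\|_{2/\gamma}/x)^2$. Insert this in (4) and integrate over $x\in[0,M]$. ∎

Consider the stopping problem $V^*=\sup_\tau\mathsf E\,g(\tau,X_\tau)$, with exercise dates $t_1,\dots,t_n$ and a bounded Borel reward $g$. A regression algorithm maps $k$ trajectories to a stopping rule $\hat\tau$. Take for $\ell_k$ the difference between $V^*$ and the value of $\hat\tau$ on an independent path of (1).

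By Corollary 7, every rate in probability known for independent trajectories holds, under the same hypotheses, when the algorithm is trained on $\lfloor\alpha N\rfloor$ particles of one system. This covers the rates of [11] and the fast rates under a margin condition in [2]. The same particles may be used at all dates, and the reward may be discontinuous. By comparison, the analysis in [4] uses Lipschitz rewards and an independent particle system for each date.

### 3.2 Confidence intervals

By (7), the interaction can change the variance of a fixed average. For localized averages it has no asymptotic effect, even when all particles are used.

**Corollary 8.** *Assume (A1) and (A2). Suppose that $h_N\to0$ weakly in $L^2_0(\rho)$, that $\|h_N\|\to\sigma$, and that $\int h_N^21_{\{|h_N|>\epsilon\sqrt N\}}d\rho\to0$ for every $\epsilon>0$. Then*

$$N^{-1/2}\sum_{i=1}^Nh_N(Z^{i,N})\Rightarrow\mathcal N(0,\sigma^2).$$

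*Proof.* Let $k=\lfloor\alpha N\rfloor$. Under $Q_k$, Lindeberg's theorem shows that $\eta_k(h_N)$ is asymptotically $\mathcal N(0,\sigma^2)$ and independent of $\eta_k(e_1),\dots,\eta_k(e_r)$, for each $r$. By (5), it has the same limit under $P_{k,N}$. The contributions of the first $k$ and the last $N-k$ particles therefore converge in law to $\mathcal N(0,\alpha\sigma^2)$ and $\mathcal N(0,(1-\alpha)\sigma^2)$, respectively. Let $\alpha\uparrow1$. ∎

For example, let $f$ be bounded and let $B_N$ be Borel sets with $p_N=\mu_t(B_N)\to0$ and $Np_N\to\infty$. Let $\hat w_N$ be the average of $f(X^{i,N}_T)$ over the particles with $X^{i,N}_t\in B_N$. Put $w_N=\mathsf E[f(X_T)\mid X_t\in B_N]$, and suppose that the corresponding conditional variance tends to $\sigma^2$. Applying Corollary 8 to $p_N^{-1/2}1_{B_N}(f-w_N)$ and $p_N^{-1/2}(1_{B_N}-p_N)$ gives

$$\sqrt{Np_N}\,(\hat w_N-w_N)\Rightarrow\mathcal N(0,\sigma^2).$$

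So the usual confidence interval needs no correction for the interaction.

## 4 Perturbation analysis for particle systems

Throughout this section (A1) and (A2) hold and $\beta\in(0,1)$ is fixed. We give each particle an independent Bernoulli$(\beta)$ mark $\varepsilon_j$, and put $\omega_j=(\xi^j,W^j,\varepsilon_j)$ for $j\in\mathbb N$. Particles with $\varepsilon_j=1$ are called *marked*. Only these will be observed.

Let $\mathcal M$ be the set of finitely supported sequences $m=(m_j)$ with $m_j\ge0$ and $\sum_j m_j\le1$. For $\theta\in[0,1]$ and $m\in\mathcal M$, consider

$$dX^i_t=a(X^i_t,\nu_t)dt+b(X^i_t,\nu_t)dW^i_t,\quad X^i_0=\xi^i,\qquad\nu_t=\mu_t+\theta\sum_jm_j(\delta_{X^j_t}-\mu_t), \tag{10}$$

for $i\in\mathbb N$. Put $Z^i=(X^i_{t_1},\dots,X^i_{t_n})$. Let $m^N$ give mass $1/N$ to each of $1,\dots,N$. The choice $\theta=0$ gives independent copies $\bar Z^i$ of $Z$, and $(\theta,m)=(1,m^N)$ gives (2). Our aim is to reproduce the effect of a change of $\theta$ on the marked particles by a shift of the Brownian motions.

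### 4.1 Regular arrays

Let $H=L^2([0,T];\mathbb R^{d'})$. We write $D_j$ and $\delta_j$ for the Malliavin derivative and the divergence with respect to $W^j$, and $\mathbb D^\infty$ for the space of smooth random variables [20]. Initial values and marks are not differentiated, but all norms $\|\cdot\|_p$ integrate over them. Put $\partial_j=\partial/\partial m_j$.

An array $F_{\mathbf i}(\theta,m)$, $\mathbf i\in\mathbb N^r$, $r\ge0$, of random variables in a separable Hilbert space is called *regular* if it has the following two properties.

**(R1)** $F_{\mathbf i}(\theta,m)$ depends only on those $\omega_j$ for which $j\in\mathbf i$ or $m_j>0$. It is unchanged when $\omega$, $m$ and $\mathbf i$ are relabelled by the same permutation.

**(R2)** For each $N$, the map $(\theta,m)\mapsto F_{\mathbf i}\in\mathbb D^\infty$ is smooth up to the boundary on the set where $m$ is supported in $\{1,\dots,N\}$. For all $p$ and $l$, we have $\|\partial F_{\mathbf i}\|_p\le C_{p,l}$, uniformly over $\theta,m,\mathbf i$ and over all products $\partial$ of at most $l$ of the operators $\partial_\theta,\partial_j,D_j$, $j\in\mathbb N$.

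We use the norm $|y|_m^2=\sum_im_i|y_i|^2$. A kernel $R=(R_{ij})$ acts by $(Ry)_i=\sum_jm_jR_{ij}y_j$. Its Hilbert–Schmidt norm for $|\cdot|_m$ is given by $\|R\|_m^2=\sum_{i,j}m_im_j|R_{ij}|^2$, where $|R_{ij}|$ is itself a Hilbert–Schmidt norm.

**Lemma 9.** *(a) Regularity is preserved by bounded multilinear maps, by smooth functions with polynomially bounded derivatives, and by adding or identifying indices. It is also preserved by $\partial_\theta,\partial_j,D_j,\delta_j$, with $j$ as a further index, and by the averaging $F_{\mathbf i,j}\mapsto\sum_jm_jF_{\mathbf i,j}$.*

*(b) If $(F_i)$ is regular, there is a regular array $(F'_{ij})$ with $F'_{ii}=0$ and $D_jF_i=m_jF'_{ij}$ for $j\ne i$.*

*(c) Let $v$ be a regular array of vectors, and let $R$ be a regular kernel of square matrices with $\|R\|_m\le1/2$ everywhere. Then the unique solution of $y=v+Ry$ is regular. At each $(\theta,m)$ it satisfies $\sup_i\|y_i\|_p\le C_p\sup_i\|v_i\|_{2p}$.*

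*Proof.* (a) We use the chain rule and the inequalities of Hölder and Minkowski. For averages, note that $\sum_j m_j\le1$ and $\partial_l\sum_jm_jF_{\mathbf i,j}=F_{\mathbf i,l}+\sum_jm_j\partial_lF_{\mathbf i,j}$. For the divergence, use $D_l\delta_jF=1_{\{l=j\}}F+\delta_jD_lF$ and Meyer's inequality $\|\delta_jF\|_p\le C_p(\|F\|_p+\|D_jF\|_p)$; see [20, Chapter 1].

(b) For $j\ne i$, (R1) shows that $D_jF_i$ vanishes when $m_j=0$. Define $F'_{ij}$ as the integral over $s\in[0,1]$ of $\partial_jD_jF_i$, evaluated with $m_j$ replaced by $sm_j$.

(c) The equation is a contraction on the support of $m$, and it then determines the remaining coordinates. Uniqueness gives (R1). We have $|y|_m\le2|v|_m$, and hence

$$|y_i|\le|v_i|+2\Big(\sum_jm_j|R_{ij}|^2\Big)^{1/2}|v|_m .$$

This proves the moment bound. For $m$ supported in $\{1,\dots,N\}$, it also shows that the inverse of the finite matrix $I-(m_jR_{ij})_{i,j\le N}$ has all moments, uniformly in $(\theta,m)$. So $y$ is smooth.

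A derivative $\partial y$ solves the same equation with a new right-hand side. This consists of $\partial v$ and a bounded number of products, possibly averaged against $m$, of derivatives of $R$ and lower derivatives of $y$. Induction on the order gives (R2). ∎

From now on, arrays are evaluated at $m=m^N$ unless stated otherwise. For a random quantity, $O(N^{-s})$ means that every $L^p$ norm is at most $C_pN^{-s}$, uniformly in $\theta$ and in the indices. We write $O(N^{-\infty})$ if this holds for all $s$. An event is *negligible* if its probability is $O(N^{-\infty})$.

Let $\mathsf E_j$ denote integration over $\omega_j$. For $J\subset\{1,\dots,N\}$ put

$$\Delta_J=\prod_{j\in J}(1-\mathsf E_j),\qquad\pi_J=\Delta_J\prod_{j\le N,\ j\notin J}\mathsf E_j.$$

The $\pi_J$ are the Hoeffding projections, and $\sum_J\pi_J=I$.

**Lemma 10.** *Let $F$ be regular. If $J$ has fixed cardinality and is disjoint from $\mathbf i$, then*

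$$\Delta_JF_{\mathbf i}=O(N^{-|J|}). \tag{11}$$

*There is a function $\bar F_{\mathbf i}(\theta)$ of $\omega_{\mathbf i}$, independent of $N$, such that*

$$\mathsf E[F_{\mathbf i}\mid\omega_{\mathbf i}]=\bar F_{\mathbf i}+O(N^{-1}),\qquad F_{\mathbf i}=\bar F_{\mathbf i}+O(N^{-1/2}). \tag{12}$$

*This limit is bounded and Lipschitz in $\theta$ in every $L^p$. If $\bar F=0$, then $\partial_\theta F$, $D_jF$ and $\delta_jF$ also have limit zero.*

*Proof.* The operator $\Delta_J$ annihilates $F_{\mathbf i}(\theta,m)$ whenever $m_j=0$ for some $j\in J$. Therefore $\Delta_JF_{\mathbf i}$ equals $\Delta_J$ applied to the integral of $(\prod_{j\in J}\partial_j)F_{\mathbf i}$ over $(m_j)_{j\in J}\in[0,1/N]^J$. This gives (11).

The function $\phi(m)=\mathsf E[F_{\mathbf i}(\theta,m)\mid\omega_{\mathbf i}]$ is symmetric in the $m_j$ with $j\notin\mathbf i$. For $j,l\notin\mathbf i$, the derivative $\partial_j\phi(m)$ thus equals $\partial_l\phi$ at the point with $m_j$ and $m_l$ exchanged. The bound on second derivatives yields

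$$\|\partial_j\phi(m)-\partial_l\phi(m)\|_p\le C_p|m_j-m_l|.$$

Let $N'>N$ and $z=m^{N'}-m^N$. Then $\sum_j z_j=0$, $\sum_j|z_j|\le2$ and $|z_j|\le1/N$. On the segment from $m^N$ to $m^{N'}$, all masses are at most $1/N$. For a fixed $l\notin\mathbf i$, the derivative of $\phi$ along this segment is

$$\sum_jz_j(\partial_j\phi-\partial_l\phi)=O(N^{-1}).$$

Indeed, the preceding bound handles the terms with $j\notin\mathbf i$, and there are at most $r$ other terms. Hence $\phi(m^N)$ converges at rate $1/N$, which is the first part of (12). The second part follows from (11) and Lemma 14, with $\omega_{\mathbf i}$ kept fixed.

The bounds on $\bar F$ are inherited from (R2). Finally, the derived arrays are regular, so they converge uniformly in $\theta$. Since $\partial_\theta,D_j,\delta_j$ are closed operators, their limits vanish when $\bar F=0$. ∎

**Lemma 11.** *The array $(Z^i)$ is regular, and its limit is $\bar Z^i$.*

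*Proof.* Property (R1) follows from pathwise uniqueness. For fixed $N$, smoothness is the standard differentiability of a finite SDE in its parameters and in the Malliavin sense. It remains to check that the bounds are uniform.

Since $\sum_j m_j\le1$, the moments of $X^i_t$ are uniformly bounded. A derivative $\partial X^i$ solves a linear equation in a Hilbert space. The highest-order part of its drift is

$$\nabla_xa(X^i_t,\nu_t)\,\partial X^i_t+\theta\sum_jm_j\nabla_ya(X^i_t,X^j_t)\,\partial X^j_t,$$

and its diffusion coefficient has the same form with $b$ in place of $a$.

The number of other terms depends only on the order of $\partial$. Each is a product of a function of at most linear growth and of lower derivatives, possibly averaged against $m$. It is integrated in $ds$ or $dW^i_s$, or else is regarded as an element of $L^2(ds)$. The Burkholder–Davis–Gundy inequality in Hilbert space, Minkowski's inequality and induction on the order give, for $p\geq2$,

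$$\max_i\|\partial X^i_t\|_p^2\le C+C\int_0^t\max_i\|\partial X^i_s\|_p^2\,ds .$$

Here the maximum is over any finite set containing the support of $m$, and $C$ depends only on $p$, the order and the model. Gronwall's lemma gives (R2).

The limit is identified by the usual coupling [23]. Let $\bar X^i$ be the solutions at $\theta=0$. The average $N^{-1}\sum_{j\le N}\big(a(\bar X_t^i,\bar X_t^j)-a(\bar X_t^i,\mu_t)\big)$ has $L^2$ norm at most $CN^{-1/2}$, and the same holds for $b$. The Lipschitz property and Gronwall's lemma then give $\|X^i_t-\bar X^i_t\|_2\le CN^{-1/2}$. ∎

### 4.2 Integration by parts for the marked particles

**Theorem 12.** *There are a regular $H$-valued array $(u_j)$ with limit zero, and random variables $\chi=\chi_{\theta,N}\in[0,1]$ equal to one outside a negligible event, with the following property. Put*

$$S=\sum_{j\le N}\delta_ju_j,\qquad D_u=\sum_{j\le N}\langle D_j\,\cdot\,,u_j\rangle_H .$$

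*Let $\phi_\theta\in[0,1]$ be obtained by applying a fixed function to $(\varepsilon_i,\varepsilon_iZ^i)_{i\le N}$, of class $C^1_b$ in the variables $\varepsilon_iZ^i$. Let $\theta\mapsto\Psi_\theta\in\mathbb D^\infty$ be $C^1$, with $|\Psi_\theta|$ bounded uniformly in $\theta$ and $N$. Then, uniformly in $\phi$,*

$$\frac d{d\theta}\mathsf E[\phi\chi\Psi]=\mathsf E\big[\phi\chi\,(\partial_\theta\Psi+\Psi S-D_u\Psi)\big]+O(N^{-\infty}). \tag{13}$$

*Proof.* The arrays below are defined for every $m\in\mathcal M$. Probability estimates refer to $m=m^N$.

*Step 1: normalization.* Regard $D_jZ^i$ as a linear map $H\to\mathbb R^{nd}$. Let $\Gamma_i=D_iZ^i(D_iZ^i)^*$, and let $\bar\Gamma_i$ be the same matrix for $\bar Z^i$. By (A2), $\bar\Gamma_i^{-1/2}\in\mathbb D^\infty$. By Lemmas 9–11, the arrays

$$\partial_\theta Z^i\qquad\text{and}\qquad\mathcal E_i=\bar\Gamma_i^{-1/2}\Gamma_i\bar\Gamma_i^{-1/2}-I$$

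are regular with limit zero.

Choose a smooth compactly supported function $\psi$ on symmetric matrices with $\psi(\mathcal E)=(I+\mathcal E)^{-1/2}$ for $|\mathcal E|\le1/2$. Put $A_i=\psi(\mathcal E_i)\bar\Gamma_i^{-1/2}$. When $|\mathcal E_i|\le1/2$, this matrix is invertible and $A_i\Gamma_iA_i^*=I$. With $Z'_{ij}$ as in Lemma 9(b), define the regular arrays

$$U_i=\varepsilon_iA_iD_iZ^i,\qquad\kappa_{ij}=\varepsilon_iA_iZ'_{ij},\qquad v_i=\varepsilon_iA_i\partial_\theta Z^i.$$

Let $U$ act coordinatewise, and set $\mathcal J=U+\kappa$. Then

$$(\mathcal Ju)_i=\varepsilon_iA_i\sum_jD_jZ^i\,u_j,\qquad(\mathcal J^*\lambda)_j=U_j^*\lambda_j+\sum_im_i\kappa_{ij}^*\lambda_i .$$

We wish to solve $\mathcal Ju=v$. We have $\mathcal J\mathcal J^*=UU^*+G$, where $G$ is the self-adjoint regular kernel

$$G_{ij}=U_i\kappa_{ji}^*+\kappa_{ij}U_j^*+\sum_lm_l\kappa_{il}\kappa_{jl}^*.$$

Let $\Pi$ be the projection on the marked coordinates. Then $G=\Pi G\Pi$, and $UU^*=\Pi$ as soon as $\max_{i\le N}|\mathcal E_i|\le1/2$.

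*Step 2: a lower bound from the unmarked particles.* Consider the kernel

$$\Upsilon_{ij}=\frac1N\sum_{l\le N}(\beta-\varepsilon_l)\kappa_{il}\kappa_{jl}^*.$$

The terms with $l\in\{i,j\}$ vanish. The marks do not enter (10), so $\kappa_{il}$ depends on them only through $\varepsilon_i$. Given all the $(\xi^l,W^l)$ and $\varepsilon_i,\varepsilon_j$, the summands are therefore independent and centred. Hence $\Upsilon_{ij}=O(N^{-1/2})$, and so $\|\Upsilon\|_m=O(N^{-1/2})$.

By Lemma 10, $\|G\|_m^2$ is within $O(N^{-1/2})$ of a bounded deterministic number. Consequently, for a suitable constant $C_0\geq1$, the event

$$\mathcal G=\Big\{\max_{i\le N}|\mathcal E_i|\le\tfrac14,\quad\|G\|_m\le C_0,\quad\|\Upsilon\|_m\le\tfrac{1-\beta}{20}\Big\}$$

has negligible complement. We claim that

$$I+G\ge c_0I\quad\text{on }\mathcal G,\qquad c_0=(1-\beta)/5. \tag{14}$$

Since $G=\Pi G\Pi$, it suffices to show $|\mathcal J^*\lambda|_m^2\ge c_0$ when $\Pi\lambda=\lambda$ and $|\lambda|_m=1$. Put $x=|\kappa^*\lambda|_m$. The vector $U^*\lambda$ has norm one, so $|\mathcal J^*\lambda|_m\ge1/2$ if $x\le1/2$. Suppose that $x>1/2$. Since $U^*\lambda$ vanishes on the unmarked coordinates,

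$$|\mathcal J^*\lambda|_m^2\ge\frac1N\sum_{l\le N}(1-\varepsilon_l)|(\kappa^*\lambda)_l|^2=(1-\beta)x^2+\langle\lambda,\Upsilon\lambda\rangle_m\ge\frac{1-\beta}4-\frac{1-\beta}{20}=c_0 .$$

This proves (14).

*Step 3: a regular solution.* Choose a polynomial $q$ such that $|(1+x)q(x)-1|\le1/(8C_0)$ on $[c_0-1,C_0]$. Put

$$R=G\big((I+G)q(G)-I\big),\qquad\text{so that}\qquad(I+G)(I-Gq(G))=I-R.$$

As a polynomial in $G$ without constant term, $R$ is a regular kernel. By (14), $\|R\|_m\le1/8$ on $\mathcal G$.

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/16]$ and to zero on $[1/4,\infty)$. Define $y$, $\lambda$ and $u$ by

$$y=v+\vartheta(\|R\|_m^2)\,Ry,\qquad\lambda=(I-Gq(G))y,\qquad u=\mathcal J^*\lambda.$$

These arrays are regular by Lemma 9. Since $v_i=O(N^{-1/2})$, Lemma 9(c) and Hölder's inequality give $u_j=O(N^{-1/2})$. Thus $u$ has limit zero. Finally, set

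$$\chi=\vartheta(4\|R\|_m^2)\prod_{i\le N}\vartheta(|\mathcal E_i|^2).$$

On $\mathcal G$ we have $\chi=1$, and the chain rule gives $\partial_\theta\chi=D_u\chi=0$ there. The moments of these two derivatives grow at most polynomially in $N$, so both are $O(N^{-\infty})$.

Where $\chi\ne0$, we have $(I+G)\lambda=(I-R)y=v$ and $\mathcal J\mathcal J^*=\Pi(I+G)$. Hence $\mathcal Ju=v$ there. This says that $D_uZ^i=\partial_\theta Z^i$ for every marked $i\le N$, and so $\chi\,\partial_\theta\phi=\chi D_u\phi$. By duality,

$$\mathsf E[\chi\Psi\,\partial_\theta\phi]=\mathsf E\big[\phi\,(\chi\Psi S-\chi D_u\Psi-\Psi D_u\chi)\big],$$

and (13) follows. ∎

### 4.3 Expansion of the weight

Let $\mathcal L$ be the space of centred square integrable functions of $\omega_1$. For $g\in\mathcal L$ put $\zeta_N(g)=N^{-1/2}\sum_{i\le N}g(\omega_i)$.

**Lemma 13.** *There is a kernel $s_\theta(\omega_1,\omega_2)$, centred in each variable, and bounded and Lipschitz in $\theta$ in every $L^p$, such that*

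$$S=\frac1N\sum_{i\ne j}s_\theta(\omega_i,\omega_j)+O(N^{-1/2}). \tag{15}$$

*For $g\in\mathcal L\cap\mathbb D^\infty$,*

$$D_u\zeta_N(g)=\zeta_N(\tilde g)+O(N^{-1/2}),\qquad\tilde g(\omega_2)=\mathsf E_1[g(\omega_1)s_\theta(\omega_1,\omega_2)]. \tag{16}$$

*Proof.* The array $F_i=\delta_iu_i$ is regular, has limit zero and satisfies $\mathsf E_iF_i=0$. Hence $\pi_JF_i=0$ unless $i\in J$. It follows that $\pi_\emptyset S=0$ and, by (12),

$$\pi_{\{i\}}S=\mathsf E[F_i\mid\omega_i]=O(N^{-1}).$$

For $j\ne i$, Taylor's formula gives $F_i=F_i|_{m_j=0}+N^{-1}\partial_jF_i+O(N^{-2})$. The first term does not depend on $\omega_j$. Applying (12) to $\partial_jF_i$, we obtain

$$\pi_{\{i,j\}}F_i=N^{-1}s_\theta(\omega_i,\omega_j)+O(N^{-2}),\qquad s_\theta(\omega_i,\omega_j)=\Delta_{\{i,j\}}\overline{\partial_jF_i}. \tag{17}$$

By Lemma 14, the first-order projections of $S$ sum to $O(N^{-1/2})$, and the errors in (17) sum to $O(N^{-1})$. Next, $S/N=\sum_im_iF_i$ is regular, so (11) gives $\Delta_JS=O(N^{-2})$ for $|J|=3$. By Lemma 14, the projections of order at least three sum to $O(N^{-1/2})$. This proves (15).

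For (16), write $D_u\zeta_N(g)=\sqrt N\,\Theta$, where

$$\Theta=\sum_im_i\langle D_ig(\omega_i),u_i\rangle_H$$

is regular with limit zero. Its mean is $O(N^{-1})$ by (12). Its projections of order at least two sum to $O(N^{-1})$, by (11) and Lemma 14.

In $\pi_{\{j\}}\Theta$, the term $i=j$ is $O(N^{-3/2})$. For $i\ne j$, duality in $W^i$ and (17) give

$$\pi_{\{j\}}\langle D_ig(\omega_i),u_i\rangle_H=\mathsf E_i\big[g(\omega_i)\pi_{\{i,j\}}F_i\big]=N^{-1}\tilde g(\omega_j)+O(N^{-2}).$$

Thus $\pi_{\{j\}}\Theta=N^{-1}\tilde g(\omega_j)+O(N^{-3/2})$. These errors are independent and centred, so they sum to $O(N^{-1})$. ∎

## 5 Proofs

### 5.1 Proof of Theorem 2

Fix $\beta\in(\alpha,1)$. Let $\mathbf Y^\theta$ be the vector of the $Z^i$ for the first $k$ marked indices $i\in\mathbb N$. Let $\mathcal A$ be the event that all these indices are at most $N$. Its complement is negligible by Hoeffding's inequality.

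For $\varphi\in C_b^1$ with values in $[0,1]$, put

$$\phi_\theta=1_{\mathcal A}\,\varphi(\mathbf Y^\theta),\qquad y(\theta)=\mathsf E[\phi_\theta\chi].$$

The marks are independent of the particles, and the particles are exchangeable. Therefore

$$y(0)=Q_k(\varphi)+O(N^{-\infty}),\qquad y(1)=P_{k,N}(\varphi)+O(N^{-\infty}). \tag{18}$$

By (15), $S$ is bounded in $L^2$. By (15) and Lemma 15, $\mathsf P(|S|>x)\le Ce^{-x/C}+O(N^{-\infty})$, uniformly in $x\ge0$. Apply (13) with $\Psi=1$ and split according to whether $|S|\le x$. The Cauchy–Schwarz inequality gives

$$|y'(\theta)|\le x\,y(\theta)+C_1e^{-x/C_1}+\epsilon_N\qquad(x\ge0),$$

where $0<\epsilon_N=O(N^{-\infty})$. Neither $C_1$ nor $\epsilon_N$ depends on $\varphi$, $k$ or $\theta$.

We may assume $\epsilon_N\le1$, since small values of $N$ are absorbed in $C_p$. Put $\tilde y=y+\epsilon_N$ and $L=\log(e^2/\tilde y)\ge1$. The choice $x=C_1L$ gives $|\tilde y'|\le C_2\tilde yL$, that is, $|L'|\le C_2L$. With $\gamma=e^{-C_2}$ we obtain $L(1)\ge\gamma L(0)$ and $L(0)\ge\gamma L(1)$. Hence

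$$\tilde y(1)\le e^2\,\tilde y(0)^\gamma,\qquad\tilde y(0)\le e^2\,\tilde y(1)^\gamma .$$

Together with (18), this proves (4) with $\varphi$ in place of $1_B$. To finish, approximate $1_B$ by such functions in $L^1(P_{k,N}+Q_k)$. ∎

### 5.2 Proof of Theorem 3

We keep the notation of Section 5.1. Choose an orthonormal basis $(g_l)$ of $\mathcal L$ consisting of bounded elements of $\mathbb D^\infty$. Let $\mathsf T_\theta$ be the infinite matrix with entries

$$\mathsf T_{\theta,ll'}=\mathsf E[g_l(\omega_1)s_\theta(\omega_1,\omega_2)g_{l'}(\omega_2)].$$

It is bounded and continuous in $\theta$ for the Hilbert–Schmidt norm $|\cdot|$. Let $\mathsf T^r_\theta$ be its upper left $r\times r$ block, extended by zero. We write $\zeta_N$ for the vector with coordinates $\zeta_N(g_l)$.

*Step 1: an approximate density.* Solve

$$\partial_\theta\Phi^r_\theta=-\mathsf T^r_\theta\Phi^r_\theta,\qquad\Phi^r_1=I.$$

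The operator norms of $\Phi^r_\theta$ and its inverse are bounded uniformly in $r$ and $\theta$. By Gronwall's lemma, $\Phi^r_0-I$ converges in Hilbert–Schmidt norm as $r\to\infty$.

Let $\mathsf n$ be the standard normal density, and put $\vartheta_L(y)=\vartheta(|y|^2/L^2)$ for $y\in\mathbb R^r$ and $L\ge1$. Define $\Psi_\theta\in C_c^\infty(\mathbb R^r)$ by requiring $\Psi_\theta\mathsf n$ to be the image of the density $\vartheta_L\mathsf n$ under $\Phi^r_\theta$. For a finite matrix $\mathsf A$, write

$$\mathcal D_{\mathsf A}\Psi(z)=\Psi(z)(z\cdot\mathsf Az-\operatorname{tr}\mathsf A)-\nabla\Psi(z)\cdot\mathsf Az=-\mathsf n^{-1}\operatorname{div}(\mathsf n\Psi\,\mathsf Az).$$

The continuity equation reads $\partial_\theta\Psi+\mathcal D_{\mathsf T^r}\Psi=0$.

We use $\Psi_\theta(\zeta_N)$ in (13). Fix $\theta$ and $r'>r$. By Lemma 13 and the law of large numbers, both

$$S-(\zeta_N\cdot\mathsf T^{r'}\zeta_N-\operatorname{tr}\mathsf T^{r'})\qquad\text{and}\qquad\big((D_u\zeta_N-\mathsf T^{r'}\zeta_N)_l\big)_{l\le r}$$

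have $L^2$ norm at most $\sqrt2\,|\mathsf T-\mathsf T^{r'}|+o(1)$. Put $\mathsf A=\mathsf T^{r'}-\mathsf T^r$. Since the $g_l$ are bounded, the central limit theorem holds with convergence of moments. Hence

$$\limsup_N\mathsf E|\partial_\theta\Psi+\Psi S-D_u\Psi|\le\int_{\mathbb R^{r'}}|\mathcal D_{\mathsf A}\Psi|\,\mathsf n\,dz+C_{r,L}|\mathsf T-\mathsf T^{r'}|.$$

Substitute $z=\Phi^r_\theta y$, and put $\mathsf A'=(\Phi^r_\theta)^{-1}\mathsf A\Phi^r_\theta$. The integral becomes

$$\int|\mathcal D_{\mathsf A'}\vartheta_L|\,\mathsf n\,dy\le(\sqrt2+\|\nabla\vartheta_L\|_\infty)\,|\mathsf A'|\le C|\mathsf T-\mathsf T^r|,$$

with $C$ independent of $r$, $r'$ and $L$.

Let $r'\to\infty$ and integrate (13) over $\theta$. For fixed $r$ and $L$ the integrands are uniformly bounded, so the reverse Fatou lemma applies. Since $\Psi_1=\vartheta_L$, we obtain

$$\limsup_N\sup_\varphi\big|P_{k,N}(\varphi)-\mathsf E[\varphi(\mathbf Y^0)\Psi_0(\zeta_N)]\big|\le C\int_0^1|\mathsf T_\theta-\mathsf T^r_\theta|\,d\theta+\int(1-\vartheta_L)\,\mathsf n\,dy. \tag{19}$$

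The right-hand side tends to zero as $L\to\infty$ and then $r\to\infty$.

*Step 2: conditioning on the observations.* The vector $\mathbf Y^0$ has law $Q_k$ and is independent of the marks. Define $\mathsf B:\mathcal L\to L^2_0(\rho)$ by

$$\mathsf Bg(z)=\mathsf E[g\mid\varepsilon_1=1,\bar Z^1=z]-\mathsf E[g\mid\varepsilon_1=1].$$

Then $\beta\|\mathsf Bg\|^2\le\|g\|^2$.

Let $g\in\mathcal L$ be bounded. Given the marks and $\mathbf Y^0$, the variables $g(\omega_i)$ are independent. On $\mathcal A$, the conditional mean of $\zeta_N(g)$ is

$$N^{-1/2}\sum_{i\le N}\mathsf E[g(\omega_i)\mid\varepsilon_i]+\sqrt{k/N}\;\eta_k(\mathsf Bg),$$

where $\eta_k$ is evaluated at $\mathbf Y^0$. The first sum is independent of $\mathbf Y^0$ and asymptotically normal, with variance $\operatorname{Var}\mathsf E[g\mid\varepsilon_1]$. By the law of large numbers, the conditional variance of $\zeta_N(g)$ tends in probability to $\mathsf E\operatorname{Var}(g\mid\varepsilon_1)-\alpha\|\mathsf Bg\|^2$. Expanding the conditional characteristic function gives, in $L^1$,

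$$\mathsf E\big[e^{\mathrm i\zeta_N(g)}\mid\mathbf Y^0\big]-\exp\Big(\mathrm i\sqrt\alpha\,\eta_k(\mathsf Bg)-\tfrac12\big(\|g\|^2-\alpha\|\mathsf Bg\|^2\big)\Big)\to0. \tag{20}$$

Let $\zeta$ and $\eta$ be jointly Gaussian isonormal processes on $\mathcal L$ and $L^2_0(\rho)$, with $\mathsf E[\zeta(g)\eta(h)]=\sqrt\alpha\langle\mathsf Bg,h\rangle$. They exist because $\alpha\|\mathsf B\|^2\le\alpha/\beta<1$. The exponential in (20), with $\eta$ in place of $\eta_k$, equals $\mathsf E[e^{\mathrm i\zeta(g)}\mid\eta]$.

Put $\Lambda^{r,L}(\eta)=\mathsf E[\Psi_0(\zeta)\mid\eta]$. This is a bounded continuous function of $\eta(\mathsf Bg_1),\dots,\eta(\mathsf Bg_r)$. Fourier inversion and (20) give

$$\mathsf E[\Psi_0(\zeta_N)\mid\mathbf Y^0]-\Lambda^{r,L}(\eta_k)\to0\quad\text{in }L^1 .$$

So $\limsup_N\|P_{k,N}-\Lambda^{r,L}(\eta_k)Q_k\|_{TV}$ is at most the right-hand side of (19).

*Step 3: the Gaussian limit.* As $L\to\infty$, $\Psi_0(\zeta)$ increases to the density under which $\zeta$ has covariance $\Phi^r_0(\Phi^r_0)^*$. We can write $\eta(h)$ as the sum of $\sqrt\alpha\,\zeta(\mathsf B^*h)$ and an independent Gaussian process with covariance $I-\alpha\mathsf B\mathsf B^*$. Therefore $\Lambda^{r,L}(\eta)$ converges in $L^1$ to the density under which $\eta$ is centred Gaussian with covariance

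$$I+\alpha\mathcal C^r\ge(1-\alpha/\beta)I,\qquad\mathcal C^r=\mathsf B\big(\Phi^r_0(\Phi^r_0)^*-I\big)\mathsf B^*.$$

The operators $\mathcal C^r$ converge in Hilbert–Schmidt norm to an operator $\mathcal C$, which does not depend on $\alpha\in(0,\beta)$.

For centred Gaussian laws with covariances $\Sigma,\Sigma'\ge cI$, the sum of the two relative entropies is

$$\tfrac12\operatorname{tr}\big[(\Sigma-\Sigma')(\Sigma'^{-1}-\Sigma^{-1})\big]\le|\Sigma-\Sigma'|^2/(2c^2).$$

By Pinsker's inequality, the densities above converge in $L^1$ to the density $\Lambda(\eta)$ of the Gaussian law with covariance $I+\alpha\mathcal C$. We also have $\Lambda_{r_0}(\eta)\wedge r_0\to\Lambda(\eta)$ in $L^1$, by martingale convergence. Finally, the central limit theorem gives

$$\int\big|\Lambda^{r,L}(\eta_k)-\Lambda_{r_0}(\eta_k)\wedge r_0\big|\,dQ_k\to\mathsf E\big|\Lambda^{r,L}(\eta)-\Lambda_{r_0}(\eta)\wedge r_0\big|.$$

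Letting $L$, $r$ and $r_0$ tend to infinity, in this order, proves (5).

Statements (6) and (7) follow from (5) and the central limit theorem under $Q_k$. By (7), the operator $\mathcal C$ does not depend on $\beta$ either. Hence $I+\alpha\mathcal C\ge0$ for every $\alpha<1$, and so $\mathcal C\ge-I$. ∎

### 5.3 Proof of Theorem 4

We first show that, uniformly over Borel $\varphi$ with values in $[0,1]$,

$$P_{1,N}(\varphi)\le e\,\rho(\varphi)+O(N^{-\infty}). \tag{21}$$

It suffices to treat $\varphi\in C_b^1$. In the notation of Section 4.2, put

$$u^0=(D_1Z^1)^*A_1^*A_1\,\partial_\theta Z^1,\qquad\chi^0=\vartheta(|\mathcal E_1|^2).$$

Where $\chi^0\ne0$, we have $A_1^*A_1=\Gamma_1^{-1}$ and so $D_1Z^1u^0=\partial_\theta Z^1$. As in Theorem 12, the function $y(\theta)=\mathsf E[\varphi(Z^1)\chi^0]$ satisfies

$$y'=\mathsf E[\varphi(Z^1)\chi^0\,\delta_1u^0]+O(N^{-\infty}).$$

By Lemma 10, $\delta_1u^0=O(N^{-1/2})$, so $|\delta_1u^0|\le1$ outside a negligible event. Hence $y'\le y+O(N^{-\infty})$, which gives (21).

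By scaling we may take $M=1$. Fix a Borel version of $w$ with $|w|\le1$. For a function $g$ put

$$\ell_g(x,x')=(f(x')-g(x))^2-(f(x')-w(x))^2.$$

Then $\rho(\ell_g)=\|g-w\|^2_{L^2(\mu_t)}$ for bounded $g$. Fix $h\in\mathcal H_K\cap L^2(\mu_t)$, and write $\varrho=f(x')-w(x)$ and $h_0=h(x)-w(x)$. For the empirical measure $\mathbb P_k$ of $k$ observations, define

$$\Xi=0\vee\sup_{g\in T_1\mathcal H_K}\big(\rho(\ell_g)-2\mathbb P_k\ell_g\big),\qquad\Xi'=\frac{(\mathbb P_k(\varrho h_0))^2}{\mathbb P_kh_0^2},$$

with $0/0=0$. Both statistics are bounded by absolute constants, and

$$\mathbb P_k\ell_h=\mathbb P_kh_0^2-2\mathbb P_k(\varrho h_0)\le2\mathbb P_kh_0^2+\Xi'. \tag{22}$$

For independent data, [14, Theorem 11.4] and the covering bounds [14, Theorems 9.4 and 9.5] give

$$Q_k(\Xi>x)\le(Ck)^{CK}e^{-kx/C}\qquad(x\ge1/k),$$

with an absolute constant $C$. Hoeffding's inequality, applied conditionally on the design points, gives $Q_k(\Xi'>x)\le2e^{-kx/2}$.

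Split the particles into two blocks whose sizes lie in $[N/3,2N/3]$. Apply Theorem 2 with $\alpha=2/3$ to each block and integrate the tails. On each block,

$$\mathsf E\,\Xi\le CK\log N/N,\qquad\mathsf E\,\Xi'\le C/N. \tag{23}$$

Let $\hat g=T_1\widetilde w_N$, and let $\mathbb P_N$ be the empirical measure of all particles. Since $|f|\le1$, truncation does not increase the empirical loss, so $\mathbb P_N\ell_{\hat g}\le\mathbb P_N\ell_h$. Averaging the definition of $\Xi$ and inequality (22) over the two blocks, we find

$$\|\hat g-w\|^2_{L^2(\mu_t)}\le4\,\mathbb P_Nh_0^2+\sum_{\text{blocks}}(\Xi+2\Xi').$$

The left-hand side is at most $4$. We may therefore replace $\mathbb P_Nh_0^2$ by $1\wedge\mathbb P_Nh_0^2$, which is at most $\mathbb P_N(h_0^2\wedge N)$. By (21),

$$\mathsf E\,\mathbb P_N(h_0^2\wedge N)\le e\|h-w\|^2_{L^2(\mu_t)}+O(N^{-\infty}).$$

Since $4e<11$, this and (23) prove (9). ∎

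## 6 Appendix

**Lemma 14.** *Let $F\in L^p$, $p\ge2$, be a Hilbert-valued function of $N$ independent variables. It may also depend on further independent variables, which are kept fixed. Then, for $1\le r\le N$,*

$$\Big\|\sum_{|J|\ge r}\pi_JF\Big\|_p\le C_{p,r}\,N^{r/2}\max_{|J|=r}\|\Delta_JF\|_p .$$

*Proof.* Group the sets according to their $r$ largest elements $J=\{j_1>\dots>j_r\}$. The sum becomes

$$\sum_{j_1>\dots>j_r}\Big(\prod_{l>j_r,\ l\notin J}\mathsf E_l\Big)\Delta_JF.$$

Fix $j_1,\dots,j_{s-1}$ and sum over $j_{s+1},\dots,j_r$. The result is centred in $\omega_{j_s}$. Apart from the fixed variables, it depends only on the $\omega_l$ with $l\le j_s$. It is thus a martingale difference sequence in $j_s$. Apply Burkholder's inequality $\|\sum_j d_j\|_p^2\le C_p\sum_j\|d_j\|_p^2$ once for each of the $r$ indices. ∎

**Lemma 15.** *Let $s(\omega_1,\omega_2)$ be centred in each variable and have all moments. Then, uniformly in $x\ge0$,*

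$$\mathsf P\Big(\Big|\frac1N\sum_{i\ne j}s(\omega_i,\omega_j)\Big|>x\Big)\le Ce^{-x/C}+O(N^{-\infty}).$$

*The constants depend only on bounds for the moments of $s$.*

*Proof.* We may assume that $s$ is symmetric. For a kernel centred in each variable, bounded by $c$ and with $L^2$ norm at most $\sigma$, the inequality of Arcones and Giné [1, Proposition 2.3] bounds the probability by

$$C\exp\Big(-\frac{x}{C\big(\sigma+(c^2x/N)^{1/3}\big)}\Big).$$

Apply it to $s'=\Delta_{\{1,2\}}(s1_{\{|s|\le N^{1/4}\}})$, with $c=4N^{1/4}$ and $\sigma=\|s\|_2$. For $x\le\sqrt N$ the bound is at most $Ce^{-x/C}$. For larger $x$ the probability is $O(N^{-\infty})$ by monotonicity.

The statistic with kernel $s-s'$ has $L^2$ norm at most $\sqrt2\,\|s1_{\{|s|>N^{1/4}\}}\|_2=O(N^{-\infty})$. It therefore exceeds one in absolute value only on a negligible event. ∎

**Lemma 16.** *Conditions (A1) and (H) imply (A2) for all dates $0<t_1<\dots<t_n\le T$.*

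*Proof.* We follow the standard probabilistic proof of Hörmander's theorem [15, 20]. Repeated use of Itô's formula shows that $a(x,\mu_t)$ and $b(x,\mu_t)$ are smooth in $(t,x)$, with polynomially bounded derivatives.

Let $Y_t$ be the Jacobian of the flow of (1), with $(\mu_t)$ kept fixed. Both $Y$ and $Y^{-1}$ have all moments, and $D_sX_t=Y_tY_s^{-1}b(X_s,\mu_s)1_{\{s\le t\}}$. Multiply the $j$-th block of $DZ$ by $Y_{t_j}^{-1}$ and subtract consecutive blocks. With $t_0=0$, this gives

$$\det\Gamma=\prod_{j=1}^n(\det Y_{t_j})^2\det C_j,\qquad C_j=\int_{t_{j-1}}^{t_j}Y_s^{-1}\,b(X_s,\mu_s)b(X_s,\mu_s)^*\,(Y_s^{-1})^*\,ds .$$

By [20, Lemma 2.3.1], it suffices to prove that $\mathsf P(z\cdot C_jz\le\epsilon)=O(\epsilon^\infty)$, uniformly over unit vectors $z$.

Put $\alpha_V(s)=\langle z,Y_s^{-1}V(s,X_s)\rangle$ on $[t_{j-1},t_j]$. Then

$$d\alpha_V=\alpha_{\partial_tV+[V_0,V]+\frac12\sum_{l\ge1}[V_l,[V_l,V]]}\,ds+\sum_{l\ge1}\alpha_{[V_l,V]}\,dW^l.$$

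The $1/3$-Hölder norms of all these processes have all moments, uniformly in $z$. For such Itô processes, Norris's lemma [15] gives an exponent $q_0>0$ with the following property. Outside an event of probability $O(\epsilon^\infty)$, if the process is uniformly at most $\epsilon$, then its drift and diffusion coefficients are uniformly at most $\epsilon^{q_0}$.

Work on $\{z\cdot C_jz\le\epsilon\}$ and discard events of probability $O(\epsilon^\infty)$. Interpolation between the $L^2$ and Hölder norms bounds $\sup|\alpha_{V_l}|$, $l\ge1$, by a positive power of $\epsilon$. Repeated use of Norris's lemma gives such a bound for every $V\in\mathcal V_r$. By (H), the quantity $|Y_{t_j}|^2(1+|X_{t_j}|)^q$ must then exceed a constant times a negative power of $\epsilon$. This has probability $O(\epsilon^\infty)$. ∎
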